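# Mixed Effects Mixture of Experts: A Resolution Limit for the Laplace-EM Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed effects mixture of experts (MEMoE) of Yue, Yan, Han and Fu is fitted by maximizing a Laplace approximation whose Hessian is replaced by an EM surrogate. Its consistency was derived from the assumption that the expected criterion peaks at the truth. We study the global maximizer without that assumption.

Consider $N$ subjects with $n\ge 4K-2$ visits each and $K\ge2$ Gaussian experts sharing a random intercept. Assume no covariates, a compact parameter space, and weights bounded below by a small constant. We prove that the worst-case Wasserstein risk has exact order
$$(Nn)^{-1/(8K-4)}+n^{-1/(8K-6)},$$
whereas the minimax risk is the first term alone. The estimator is therefore rate optimal if and only if $n\gtrsim N^{4K-3}$.

With a common expert variance the exponents become $1/(4K)$ and $1/(4K-2)$. In that case, on a least favourable family with $n\to\infty$ and $N^{2K-1}/n\to\infty$, the fitted spread of the experts jumps at an explicit threshold from zero to more than 90% of its true value. With bounded covariates, covariate-dependent gates and random slopes, we exhibit experts at distance of order $n^{-1/(4K-2)}$ that are shrunk together however many subjects are observed.

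## 1 Introduction

Linear mixed models describe dependence among repeated measurements through random effects (Laird and Ware, 1982). Mixtures of experts describe latent subgroups through gated regressions (Jacobs et al., 1991). The MEMoE of Yue et al. (2026) combines the two: every visit draws its own expert, while all visits of a subject share one random effect. A subject's likelihood then has $K^n$ Gaussian terms. Yue et al. replace it by a Laplace approximation with a simplified, always positive definite curvature. Their consistency and normality theorems assume, as Condition (A4), that the expectation of this criterion is uniquely maximized at the true parameter.

In regular mixed models the cost of such an approximation is mild. It causes bias at a fixed number of visits (Joe, 2008), but the error is of order $1/n$ or smaller as $n$ grows (Vonesh, 1996; Arellano and Bonhomme, 2009; Ogden, 2017; Bilodeau et al., 2026). These results rely on nonsingular information and are not uniform as experts approach one another. Nicosia (2026) describes a different failure of adaptive quadrature, caused by vanishing curvature. That failure cannot occur with the curvature used here.

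Overlapping components are well understood for independent data. From $m$ observations, the minimax Wasserstein rate for a $K$-component Gaussian mixture is $m^{-1/(4K)}$ with a common unknown variance (Wu and Yang, 2020). With free variances it is $m^{-1/(8K-4)}$ (Hardt and Price, 2015, for $K=2$; Nguyen et al., 2026). It is also known that maximizing a lower bound on the likelihood favours parameters where the bound is tight, and can prune components (MacKay, 2001; Turner and Sahani, 2011). Pham et al. (2026) obtain phase transitions for variational Bayes in overfitted mixtures, governed by the prior on the weights. In MEMoE the approximation error is paid once per subject, so it does not fade as subjects are added.

We determine how this error interacts with the singularity of the mixture. Our contributions are the following.

(i) For the regression model with bounded covariates, gates bounded below and a random intercept among the random effects, we construct $K$ distinct experts at distance of order $n^{-1/(4K-2)}$ for which Condition (A4) and consistency both fail. A common-variance fit merges them completely.

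(ii) For the random-intercept model without covariates, on a compact parameter space with weights bounded below by a small constant, we find the exact order of the worst-case risk jointly in $N$ and $n$. With two experts and free variances, the error that remains as $N\to\infty$ is of order $n^{-1/10}$.

(iii) For the same model with a common variance, we find the exact threshold for merging on a least favourable family. The transition is discontinuous.

Section 2 defines the model and the estimator. Section 3 states the theorems, Section 4 evaluates them for small $K$, and Section 5 concludes. The proofs follow the references.

## 2 Methods

### 2.1 The model

Fix $K\ge2$. Subjects $i=1,\dots,N$ are independent and have $n$ visits each. Let $u_i\sim\mathcal N(\kappa w_i,\Sigma)$. Given $u_i$ and covariates $x_{ij}\in\mathbb R^p$, $z_{ij}\in\mathbb R^q$, the responses are independent with densities
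$$\sum_{k=1}^K\pi_k(x_{ij},z_{ij};\alpha)\,\varphi(y_{ij};x_{ij}^\top\beta_k+z_{ij}^\top u_i,\sigma_k^2).\tag{1}$$
Here $\varphi(\cdot;\mu,v)$ is the normal density with mean $\mu$ and variance $v$. The parameters are collected in $\Psi\in\Theta$. We measure how far apart the experts are by
$$S(\Psi)=\max_{k,l}\{\|\beta_k-\beta_l\|+|\sigma_k^2-\sigma_l^2|\}.$$

The *random-intercept model* is the case $x_{ij}=z_{ij}=w_i=1$:
$$y_{ij}=u_i+e_{ij},\qquad u_i\sim\mathcal N(\kappa,\tau^2),\qquad e_{ij}\sim f_G=\sum_k\pi_k\varphi(\cdot;\mu_k,\sigma_k^2).\tag{2}$$
The mixing measure $G$ puts mass $\pi_k$ at $(\mu_k,\sigma_k^2)$. A common shift of the $\mu_k$ is confounded with $\kappa$, so we impose $\sum_k\pi_k\mu_k=0$. We write $s^2(G)$ for the variance of $\mu$ under $G$, and $W_1$ for the Wasserstein distance on $\mathbb R^2$.

### 2.2 The Laplace-EM estimator

Let $h_i(u)$ be the joint log density of the responses of subject $i$ and of $u_i=u$. The exact log-likelihood is $\ell_i=\log\int e^{h_i}$. Let $\hat u_i$ be a global maximizer of $h_i$, and let $\gamma_{ijk}$ be the share of the $k$th term in (1) at $u_i=\hat u_i$. The criterion of Yue et al. is $\ell_{\rm LA}=\sum_i\ell_{{\rm LA},i}$, where
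$$\ell_{{\rm LA},i}=h_i(\hat u_i)+\frac q2\log2\pi-\frac12\log|H_i|,\qquad H_i=\Sigma^{-1}+\sum_{j,k}\frac{\gamma_{ijk}}{\sigma_k^2}z_{ij}z_{ij}^\top .\tag{3}$$
This $H_i$ is the simplified curvature used in their updates and in their consistency proof.

We break ties between modes in favour of the smallest $|H_i|$, which makes $\ell_{\rm LA}$ upper semicontinuous. As in their Theorem 1, the *Laplace-EM estimator* $\hat\Psi$ is a measurable global maximizer over $\Theta$. In model (2) its mixing measure is $\hat G$.

With a common variance, (3) equals the optimized mean-field variational bound that makes $u_i$ independent of the labels. Indeed, the optimal factor for $u_i$ is then some $\mathcal N(m,H_i^{-1})$, and optimizing the label factor gives (3) with $m$ in place of $\hat u_i$. Our common-variance results therefore also apply to that variational estimator.

## 3 Asymptotic Properties

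Let $\zeta$ follow the $K$-point Gauss–Hermite law. This is the unique law with at most $K$ atoms and the first $2K-1$ moments of $\mathcal N(0,1)$. Its cumulant of order $2K$ is $-K!$. Wu and Yang (2020) use it for minimax lower bounds. For the regression model we require two conditions.

* **(C1)** The pairs $(x_{ij},z_{ij})$ are i.i.d., the $w_i$ are i.i.d. and independent of them, and all are bounded. The first coordinates of $x_{ij}$ and $z_{ij}$ equal one. The matrices $\mathbb E x_{ij}x_{ij}^\top$ and $\mathbb E z_{ij}z_{ij}^\top$ are positive definite.
* **(C2)** The set $\Theta$ is compact, with $\sigma_k^2>0$ and $\Sigma\succ0$ throughout. The gates are continuous in $\alpha$ and bounded below by a positive constant. At some $\Psi_*\in\Theta$, all experts have coefficient $\beta_*$ and variance one.

Softmax gates satisfy the gate requirement. Let $P_\delta$ be the law of one subject when $u_i$ is distributed as under $\Psi_*$ and
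$$y_{ij}=x_{ij}^\top\beta_*+z_{ij}^\top u_i+\delta\zeta_{ij}+\sqrt{1-\delta^2}\,\varepsilon_{ij},\tag{4}$$
with independent $\zeta_{ij}\sim\zeta$ and $\varepsilon_{ij}\sim\mathcal N(0,1)$. For $\delta>0$ this is a MEMoE with a constant gate, $K$ distinct experts and $S\ge2\delta$.

**Theorem 1.** *Assume (C1) and (C2). There are $c,C>0$, independent of $n$ and $\delta$, such that the following hold almost surely under $P_\delta$, for every $n>p+q$ and $0<\delta\le1/2$.*

*(a) $\limsup_{N\to\infty}S(\hat\Psi)\le C\sqrt n\,\delta^{2K}$.*

*(b) If $\Theta$ imposes a common variance and $\delta\le c\,n^{-1/(4K-2)}$, then $S(\hat\Psi)\to0$.*

*Every maximizer of $\mathbb E\ell_{{\rm LA},1}$ also satisfies $S\le C\sqrt n\delta^{2K}$, and it satisfies $S=0$ in case (b).*

The limiting fitted spread is thus at most $C(n\delta^{4K-2})^{1/2}$ times the true one. When this factor is below one and (4) belongs to $\Theta$, Condition (A4) and consistency fail in a correctly specified model. To obtain the exact order of the error we turn to model (2).

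* **(C3)** The set $\Theta$ is given by $\sum_k\pi_k\mu_k=0$, $|\mu_k|\le M$, $|\kappa|\le M$, $\sigma_k^2,\tau^2\in[1/M,M]$ and $\pi_k\ge\underline\pi$. Here $M\ge2$ and $0<\underline\pi\le\pi_K^*$, where $\pi_K^*>0$ depends only on $K$. The expert variances are either free or constrained to be equal.

The restriction on $\underline\pi$ only ensures that $\Theta$ contains the mixtures built from Lemma 4. Put
$$R=4K-2\ \text{ for free variances},\qquad R=2K\ \text{ for a common variance}.$$

**Theorem 2.** *In model (2) under (C3), the following hold for all $N\ge1$ and $n\ge R$, with constants depending only on $K$, $M$ and $\underline\pi$.*

*(a) The Laplace-EM estimator satisfies*
$$\sup_{\Psi\in\Theta}\mathbb E_\Psi W_1(\hat G,G)\ \asymp\ (Nn)^{-1/(2R)}+n^{-1/(2R-2)}.$$

*(b) The minimax risk has order $(Nn)^{-1/(2R)}$. Hence $\hat G$ is rate optimal along a sequence of designs if and only if $N^{R-1}=O(n)$.*

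*(c) Replace $H_i$ in (3) by $\tau^{-2}+nI(f_G)$, where $I(f)=\int f'^2/f$. The resulting estimator has worst-case risk at most $C\{(Nn)^{-1/(2R)}+n^{-3/(4R)}\}$, which is optimal whenever $N^2=O(n)$.*

Part (a) is the main result. The minimax rate in (b) is a routine transfer of the rates of Wu and Yang (2020) and Nguyen et al. (2026). Part (c) shows that the simplified curvature is responsible for the second term in (a).

The exponent has a simple explanation. Near a single Gaussian, the simplified curvature charges each subject a penalty of about $s^2(G)/2$. Two mixtures of spread $\delta$ can share $R-1$ moments, so a subject's likelihood separates them by only $n\delta^{2R}$. Their penalties can still differ by order $\delta^2$, and the two effects balance at $\delta=n^{-1/(2R-2)}$. With a common variance this balance can be solved exactly. Define
$$\lambda_K=\binom{2K}{K}\frac{2K-1}{2K}\Big(\frac{2K-1}{2K-2}\Big)^{1-1/K},\qquad \rho_K=\Big(\frac{2K-2}{2K-1}\Big)^{1/(2K)}.$$

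**Theorem 3.** *In model (2) under (C3) with a common variance, let the errors be $e_{ij}=\delta\zeta_{ij}+\sqrt{1-\delta^2}\,\varepsilon_{ij}$. Suppose that $n\to\infty$, $N^{2K-1}/n\to\infty$ and $n\delta^{4K-2}\to\lambda\in(0,\infty)$. Then*
$$\frac{s(\hat G)}{\delta}\ \xrightarrow{p}\ \begin{cases}0,&\lambda<\lambda_K,\\ \rho(\lambda),&\lambda>\lambda_K,\end{cases}$$
*where $\rho(\lambda)$ is the largest root in $(0,1)$ of $2K\lambda\rho^{2K-2}(1-\rho^{2K})=\binom{2K}K$. As $\lambda$ increases from $\lambda_K$ to infinity, $\rho(\lambda)$ increases from $\rho_K>0.9$ to one.*

Throughout this regime, Theorem 2(b) supplies an estimator with error $o_p(\delta)$. The data therefore resolve the experts on both sides of the threshold.

## 4 Examples

The table evaluates the formulas of Theorems 2 and 3. The *floor* is the order of the worst-case error as $N\to\infty$. *Visits* is the order of $n$ needed for the minimax rate.

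| $K$ | Floor, free variances | Visits | Floor, common variance | Visits | $\lambda_K$ | $\rho_K$ |
|---|---|---|---|---|---|---|
| 2 | $n^{-1/10}$ | $N^5$ | $n^{-1/6}$ | $N^3$ | 5.51 | 0.904 |
| 3 | $n^{-1/18}$ | $N^9$ | $n^{-1/10}$ | $N^5$ | 19.34 | 0.963 |
| 4 | $n^{-1/26}$ | $N^{13}$ | $n^{-1/14}$ | $N^7$ | 68.76 | 0.981 |

For $K=2$, Theorem 3 concerns two equally likely experts with intercepts $\pm\delta$. As $\delta\to0$, they can be resolved with four visits each from $N\gg\delta^{-8}$ subjects. In the regime of Theorem 3, the common-variance Laplace-EM fit needs about $5.51\,\delta^{-6}$ visits per subject to keep them apart, however large $N$ is.

## 5 Conclusions

The Laplace-EM criterion has a resolution limit set by the number of visits, and recruiting more subjects does not remove it. Condition (A4) of Yue et al. cannot be dropped from their consistency theorem. Under (C3), no uniform error bound can improve on Theorem 2(a).

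The results concern the global maximizer of (3). They do not describe individual runs of the EM iteration or the approximation based on the exact Hessian. The matching upper bound is proved only without covariates, and the threshold constant only for a common variance.

# Supplementary Material

The positive constants $c,C$ may change from line to line. They never depend on $N$, $n$, $\delta$ or the point of $\Theta$. The probabilists' Hermite polynomials are denoted by $\mathrm{He}_r$.

## Proof of Theorem 1

We first show that the criterion penalizes every difference between experts.

**Proposition 1.** *We have $\ell_{{\rm LA},i}\le\ell_i$, with equality when $S(\Psi)=0$. For $n>p+q$ there is an event $\mathcal E_i$, determined by the data of subject $i$, with $P_0(\mathcal E_i)\ge c$, on which*
$$\ell_i(\Psi)-\ell_{{\rm LA},i}(\Psi)\ge cS(\Psi)^2\quad\text{for all }\Psi\in\Theta .$$

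*Proof.* Drop the index $i$. Moving $u$ from $\hat u$ to $\hat u+t$ changes the logarithm of the $k$th term of (1) by
$$a_{jk}=\sigma_k^{-2}(z_j^\top t)\{y_j-z_j^\top(\hat u+t/2)-x_j^\top\beta_k\}.$$
Since $\nabla h(\hat u)=0$,
$$h(\hat u+t)=h(\hat u)-\tfrac12t^\top Ht+J(t),\qquad J(t)=\sum_j\Big\{\log\sum_k\gamma_{jk}e^{a_{jk}}-\sum_k\gamma_{jk}a_{jk}\Big\}.$$
Every term of $J$ is nonnegative and vanishes when the experts coincide. With $T\sim\mathcal N(0,H^{-1})$, integration gives
$$\ell-\ell_{\rm LA}=\log\mathbb E_Te^{J(T)}\ge\mathbb E_TJ(T)\ge0.$$

Let $\tilde x_j$ be a maximal set of coordinates of $(x_j,z_j)$ that are linearly independent as random variables. Put $g_j=(y_j,\tilde x_j^\top)^\top$ and $\mathcal J=\{j:|y_j|\le1\}$, and define
$$\mathcal E=\Big\{\sum_jy_j^2\le C_1n,\quad\sum_{j\in\mathcal J}g_jg_j^\top\succeq(n/C_1)I\Big\}.$$
Given the random effect $u$, the $g_j$ are i.i.d. under $P_0$. The matrix $\mathbb E[g_jg_j^\top1\{|y_j|\le1\}\mid u]$ is positive definite, uniformly for $\|u\|\le1$. The law of large numbers gives $P_0(\mathcal E)\ge c$ for large $C_1$ and all large $n$. For each of the finitely many remaining $n>p+q$, the $g_j$ with $j\in\mathcal J$ span their space with positive probability. Enlarging $C_1$ covers these cases.

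Now work on $\mathcal E$, where $cnI\preceq H\preceq CnI$. The inequalities
$$-Cn\le h(0)\le h(\hat u)\le Cn-c\sum_j(y_j-z_j^\top\hat u)^2$$
give $\|\hat u\|\le C$. Hence $\gamma_{jk}\ge c$ for $j\in\mathcal J$.

With probability at least $c$, the vector $\sqrt nT$ lies in a fixed ball about the first coordinate vector, small enough that $z_j^\top T\ge1/(2\sqrt n)$ for all $j$. For such $T$ and $j\in\mathcal J$ the $a_{jk}$ are bounded. The $j$th term of $J(T)$ is therefore at least $c(a_{jk}-a_{jl})^2$ for any $k,l$. Here
$$a_{jk}-a_{jl}=(z_j^\top T)\big[\theta_0\{y_j-z_j^\top(\hat u+T/2)\}-x_j^\top\theta_1\big],$$
with $\theta_0=\sigma_k^{-2}-\sigma_l^{-2}$ and $\theta_1=\beta_k/\sigma_k^2-\beta_l/\sigma_l^2$.

The square bracket is a linear form in $g_j$. Its coefficient vector has norm at least $\max\{|\theta_0|,c\|\theta_1\|-C|\theta_0|\}$, which is at least $cS(\Psi)$ for the pair attaining $S(\Psi)$. Summing over $\mathcal J$ gives $J(T)\ge cS(\Psi)^2$. ∎

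*Proof of Theorem 1(a).* By Mehler's formula, the $\chi^2$ divergence of the error law in (4) from $\mathcal N(0,1)$ is
$$\sum_{r\ge2K}\delta^{2r}\{\mathbb E\,\mathrm{He}_r(\zeta)\}^2/r!\le C\delta^{4K}.$$
Conditioning on $u_i$ gives $\mathrm{KL}(P_\delta\|P_0)\le Cn\delta^{4K}$. As $S$ is bounded, we may assume that $n\delta^{4K}$ is small. Pinsker's inequality then gives $P_\delta(\mathcal E_i)\ge c$.

Proposition 1 and $\ell_{\rm LA}(\hat\Psi)\ge\ell_{\rm LA}(\Psi_*)$ imply
$$cS(\hat\Psi)^2\sum_i1_{\mathcal E_i}\le\sum_i\{\ell_i(\hat\Psi)-\ell_i(\Psi_*)\}.$$
For fixed $n$, the exact log-likelihood is continuous on $\Theta$ and has an envelope quadratic in the responses. It therefore obeys a uniform strong law. Almost surely, every limit point $\Psi$ of $\hat\Psi$ satisfies
$$cS(\Psi)^2\le\mathbb E_\delta\{\ell_1(\Psi)-\ell_1(\Psi_*)\}.\tag{5}$$
By Proposition 1, so does every maximizer of $\mathbb E_\delta\ell_{{\rm LA},1}$. The right side is at most $\mathrm{KL}(P_\delta\|P_0)$, which proves (a).

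*Proof of Theorem 1(b).* Let $Z$ have rows $z_j^\top$, and put $V=\sigma^2I+Z\Sigma Z^\top$. For a vector of labels $\mathbf k$, put $m_{\mathbf k}=(x_j^\top(\beta_{k_j}-\beta_1))_{j\le n}$. As a function of $y$, the log-likelihood $\ell_1(\Psi)$ is a quadratic plus
$$\log\sum_{\mathbf k}c_{\mathbf k}\exp(y^\top V^{-1}m_{\mathbf k}),\qquad c_{\mathbf k}>0.$$
Its derivative of order $2K$ in $y_j$ is thus a cumulant of $(V^{-1}m_{\mathbf k})_j$ under some law on $\mathbf k$. The identity $\sigma^2V^{-1}=I-Z(\sigma^2\Sigma^{-1}+Z^\top Z)^{-1}Z^\top$ yields
$$|\partial_{y_j}^{2K}\ell_1(\Psi)|\le C\{US(\Psi)\}^{2K},\qquad U=1+\frac n{1+\lambda_{\min}(Z^\top Z)} .$$
Hoeffding's inequality and (C1) give $\mathbb EU^{2K}\le C$.

Replace the $\zeta_{1j}$ by standard normal variables one at a time, as in Lindeberg's argument. This turns $P_\delta$ into $P_0$. Because $2K-1$ moments agree, Taylor's theorem gives
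$$|(\mathbb E_\delta-\mathbb E_0)\ell_1(\Psi)|\le Cn\delta^{2K}S(\Psi)^{2K}.$$
Also $\mathbb E_\delta\ell_1(\Psi_*)=\mathbb E_0\ell_1(\Psi_*)\ge\mathbb E_0\ell_1(\Psi)$. Hence (5) implies $cS^2\le Cn\delta^{2K}S^{2K}$. For small $n\delta^{4K-2}$, part (a) gives $S\le\delta$. Then $cS^2\le Cn\delta^{4K-2}S^2$, which forces $S=0$. ∎

## Proof of Theorem 2

We use four lemmas. The first two are moment comparisons in the spirit of Heinrich and Kahn (2018), Wu and Yang (2020) and Nguyen et al. (2026). We prove them because we need pointwise bounds without logarithmic loss. The third expands the criterion, and the fourth supplies a least favourable pair.

### Moment comparisons

For $\theta=(\mu,v)\in\mathbb R^2$, put $E_\theta(t)=e^{\mu t+vt^2/2}$. Distances between atoms are measured by $|\mu-\mu'|+|v-v'|^{1/2}$. For a finitely supported signed measure $\Delta$, define
$$F_\Delta=\int E_\theta\,\Delta(d\theta),\qquad\|\Delta\|=\max_{0\le r\le R}|F_\Delta^{(r)}(0)|.$$

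Let $\mathcal S$ consist of the $\Delta$ whose positive and negative parts have at most $K$ atoms each. In the common-variance case we also require $v$ to be constant on each part. This class is closed under restriction, translation and the dilations $(\mu,v)\mapsto(b\mu,b^2v)$. A bounded translation changes $\|\Delta\|$ by a bounded factor.

If all atoms of $\Delta\in\mathcal S$ have $v>0$, then $f_\Delta=\int\varphi(\cdot;\mu,v)\,d\Delta$ has at most $R$ sign changes. This follows from two known facts.

* A nonzero combination of $m$ normal densities with distinct variances has at most $2m-2$ zeros (Kalai et al., 2010). This covers free variances.
* Gaussian convolution does not increase the number of sign changes (Karlin, 1968). With a common variance, $\pm f_\Delta$ is a Gaussian convolution of a nonnegative function minus at most $K$ point masses, so it has at most $2K$ sign changes.

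Tied variances are handled by perturbation.

For a proper nonempty subset $J$ of the support, let $\Delta_J$ be the restriction of $\Delta$ to $J$. Let $\mathrm{sep}(J)$ be the distance from $J$ to the other atoms.

**Lemma 1.** *Uniformly over $\Delta\in\mathcal S$ supported in a given bounded set,*
$$\|\Delta_J\|\le C\,\mathrm{sep}(J)^{-R}\|\Delta\|,\tag{6}$$
$$|F_\Delta(t)|\le C\|\Delta\|(1+|t|)^{2R}\max_{\theta\in\operatorname{supp}\Delta}|E_\theta(t)|,\qquad t\in\mathbb C.\tag{7}$$

*Proof.* Translate one atom to the origin. Let $\epsilon$ be the diameter of the support, and let $P_\Delta$ be the Taylor polynomial of $F_\Delta$ of degree $R$. By induction on the number of atoms, we prove (6) together with
$$|F_\Delta-P_\Delta|\le C\epsilon\|\Delta\|\quad\text{on each fixed disc.}\tag{8}$$
The case of one atom is trivial.

*Diameter one.* It suffices to prove the bounds along a subsequence of any given sequence $\Delta_l$. We may assume that the atoms converge. Group them by their distinct limits $\theta_1,\dots,\theta_m$, where $m\ge2$, and write $\Delta_l=\sum_b\Delta_{l,b}$. The induction hypothesis applies to each part. Normalize so that $\max_b\|\Delta_{l,b}\|=1$.

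By (8), along a further subsequence,
$$F_{\Delta_l}\to F=\sum_bP_bE_{\theta_b}$$
locally uniformly, with polynomials $P_b$ that are not all zero. Comparing growth as $t\to+\infty$ shows that $F\ne0$.

Suppose that $\|\Delta_l\|\to0$ along a subsequence. Translate by $(0,2)$, so that every $v\ge1$. By the sign-change bound there are polynomials $p_l$ of degree at most $R$, with unit coefficient vectors, such that $p_lf_{\Delta_l}\ge0$. We may assume $p_l\to p\ne0$. For real $x$,
$$|\{p_l(\partial)F_{\Delta_l}\}(ix)|=\Big|\int e^{ixy}p_lf_{\Delta_l}\,dy\Big|\le\int p_lf_{\Delta_l}\le C\|\Delta_l\|\to0 .$$
Thus $p(\partial)F=0$. But $F(ix)$ is the Fourier transform of a nonzero Schwartz function $f$, and we obtain $pf=0$, which is impossible.

Hence $\|\Delta_l\|\ge c$. The convergence of $F_{\Delta_l}$ now gives (8). Summing the induction hypothesis over the parts gives (6).

*General diameter.* Write $F_\Delta(t)=F_{\Delta'}(\epsilon t)$, where $\Delta'$ has diameter one and $\|\Delta'\|\le C\epsilon^{-R}\|\Delta\|$. Cauchy's estimate bounds the left side of (8) by $C\epsilon^{R+1}\|\Delta'\|$. Moreover,
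$$\|\Delta_J\|\le C\|\Delta'_J\|\le C\{\mathrm{sep}(J)/\epsilon\}^{-R}\|\Delta'\|.$$
This completes the induction.

*Proof of (7).* Put $T=1+|t|$ and join atoms at distance less than $1/T$. Each connected component $J$ has diameter at most $2K/T$, and $\|\Delta_J\|\le CT^R\|\Delta\|$ by (6). For $\theta\in J$ we can write $F_{\Delta_J}(t)=E_\theta(t)F_{\Delta'}(t/T)$. Here $\Delta'$ has an atom at the origin, diameter at most $2K$, and norm at most $CT^{2R}\|\Delta\|$. Apply (8) to $\Delta'$ and sum over the components. ∎

From now on $G_0$ is the true mixing measure, $f=f_G$ and $f_0=f_{G_0}$. The quantity $d=\|G-G_0\|$ is the largest difference between their first $R$ moments. Define
$$\omega(y)=\sum_k\frac{\pi_k\varphi(y;\mu_k,\sigma_k^2)}{\sigma_k^2f(y)},\qquad\bar\omega(G)=\int\omega f=\sum_k\frac{\pi_k}{\sigma_k^2},$$
$$D(G,t)=\mathrm{KL}\{f_0\|f(\cdot-t)\},\qquad D_*(G)=\min_tD(G,t).$$

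**Lemma 2.** *Under (C3), with $L=2R+4$:*

*(a) $W_1(G,G_0)\le Cd^{1/R}$ and $|\bar\omega(G)-\bar\omega(G_0)|\le Cd^{2/R}$.*

*(b) $|\partial_y^r\log(f/f_0)|\le Cd(1+|y|)^L$ for $r=0,1,2$.*

*(c) The functions $(\log f)''$, $(\log f)'''$ and $\omega'$ are bounded by $C$.*

*(d) $D(G,0)\le Cd^2$, and $D(G,t)\ge c(d^2+t^2)$ for all real $t$.*

*Proof.* (a) Put $\Delta=G-G_0$ and take a minimum spanning tree of its support. Removing an edge $e$ of length $l_e$ cuts off a set $J_e$ with $\mathrm{sep}(J_e)=l_e$. Since $\Delta$ has total mass zero, $\int g\,d\Delta$ is the sum over edges of $\Delta(J_e)$ times the increment of $g$ along $e$. If these increments are at most $Cl_e^r$ in absolute value, with $r\in\{1,2\}$, then (6) gives
$$\Big|\int g\,d\Delta\Big|\le C\sum_e\min(1,dl_e^{-R})\,l_e^r\le Cd^{r/R}.$$
Take $r=1$ for Lipschitz functions and $r=2$ for $g(\mu,v)=1/v$.

(b) Fourier inversion and (7) bound the derivatives of $f-f_0$ at zero, up to order $R$, by $Cd$. Since
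$$\varphi(y;\mu,v)=\varphi(0;\mu,v)E_{(\mu/v,-1/v)}(y),$$
we have $f-f_0=F_{\tilde\Delta}$ for some $\tilde\Delta\in\mathcal S$ with bounded support and $\|\tilde\Delta\|\le Cd$. Apply (7) to $\tilde\Delta$, and use Cauchy's estimate on the circle of radius $1/(1+|y|)$ about $y$. As the weights are bounded below,
$$|f^{(r)}-f_0^{(r)}|\le Cd(1+|y|)^{2R+r}(f+f_0),\qquad r\le2.\tag{9}$$

Where $Cd(1+|y|)^{2R+2}\le1/2$, the ratio $f/f_0$ lies in $[1/3,3]$. There (b) follows from (9) and the bound $|f^{(r)}|\le C(1+|y|)^rf$, which also holds for $f_0$. Elsewhere it follows from $|\partial^r\log f|+|\partial^r\log f_0|\le C(1+y^2)$.

(c) Write $f=\sum_ke^{q_k}$, where the $q_k$ are quadratics with bounded coefficients, and put $\gamma_k=e^{q_k}/f$. The three functions are combinations of the mean of $q_k''$, the second and third central moments of $q_k'$, and the covariance of $q_k'$ and $q_k''$, all under $\gamma$. They are therefore bounded by
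$$C+C\sum_{k,l}\gamma_k\gamma_l|q_k'-q_l'|^3.$$
For $Q=q_k-q_l$ we have $\gamma_k\gamma_l\le e^{-|Q|}$. Also $Q'^2\le C(1+|Q|)$, because $Q'^2-2Q''Q$ is constant. This proves (c).

(d) By (b) and (9), $D(G,0)\le\int(f_0-f)\log(f_0/f)\le Cd^2$. For bounded $t$, the Cauchy–Schwarz inequality bounds the first $R$ moment differences between $f(\cdot-t)$ and $f_0$ by $C$ times their Hellinger distance, hence by $C\sqrt{D}$. The means give $|t|\le C\sqrt D$, and the other moments then give $d\le C\sqrt D$. For large $|t|$, use $D\ge ct^2-C$ and the boundedness of $d$. ∎

### Expansion of the criterion

Expansions of the following kind are familiar in regular panel models (Arellano and Bonhomme, 2009). Here the expansion is uniform over singular mixtures and over $N$.

**Lemma 3.** *There are random variables $\xi\ge1$ and $\eta\ge0$, whose moments of every order are bounded uniformly in $N$, $n$ and the truth, such that for all $\Psi\in\Theta$,*
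$$\frac{\ell_{\rm LA}(\Psi)}N=\Gamma(\kappa,\tau)-nD_*(G)-\frac12\log\bar\omega(G)+O\Big(\frac{\eta a}{\sqrt N}+\frac{(a+\xi)^3}{\sqrt n}\Big).\tag{10}$$
*Here $a=\sqrt n\,d$, the random function $\Gamma$ does not involve $G$, and the implied constant is deterministic. At $\hat\Psi$ we have $\hat a\le C\xi$.*

*Proof.* Let $\mathbb F$ be the distribution function of $f_0$, and let $\mathbb F_i$ be the empirical distribution function of $e_{i1},\dots,e_{in}$. Put $\mathbb G_ig=\sqrt n\int g\,d(\mathbb F_i-\mathbb F)$ and
$$\xi_i=1+|u_i|+\sqrt n\int(1+|y|)^L|\mathbb F_i-\mathbb F|\,dy,\qquad\xi^3=\frac1N\sum_i\xi_i^3,$$
$$\eta=\sqrt{Nn}\int(1+|y|)^L\Big|\frac1N\sum_i\mathbb F_i-\mathbb F\Big|\,dy.$$
For $r\ge2$, Rosenthal's inequality bounds the $L^r$ norm of either standardized difference at $y$ by $C_r\{\mathbb F(y)(1-\mathbb F(y))\}^{1/r}$. Minkowski's inequality and the Gaussian tails give the moment bounds.

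Integration by parts shows that if $|g'|\le B(1+|y|)^L$, then
$$|\mathbb G_ig|\le B\xi_i,\qquad\Big|\frac1N\sum_i\mathbb G_ig\Big|\le\frac{B\eta}{\sqrt N}.\tag{11}$$

*Localization.* Write
$$h_i(u_i+t)=\sum_j\log f_0(e_{ij})+\log\varphi(u_i+t;\kappa,\tau^2)+\Lambda_i(t),$$
$$\Lambda_i(t)=-nD(G,t)+\sqrt n\,\mathbb G_i\log\{f(\cdot-t)/f_0\}.$$
Lemma 2 and (11) give, for all real $t$,
$$\Lambda_i(t)\le-c(a^2+nt^2)+C\xi_i^2,\qquad\Lambda_i(0)\ge-C(a+\xi_i)^2 .$$
The log prior term is at most $C$, and at $t=0$ it is at least $-C\xi_i^2$. Hence $\hat t_i=\hat u_i-u_i$ lies in the range
$$\sqrt n|t|\le C(a+\xi_i).\tag{12}$$
Since $c\le H_i/n\le C$, the same bounds show that $\ell_{{\rm LA},i}(\Psi)$ exceeds its value at the truth by at most $-ca^2+C\xi_i^2$. Summing over $i$ gives $\hat a\le C\xi$.

*The maximum of $h_i$.* Put $\psi_0=(\log f_0)'$, $Z_i=-\mathbb G_i\psi_0$, $I_0=I(f_0)$ and $b=\partial_tD(G,0)$. We have $1/\mathrm{Var}(f_0)\le I_0\le C$. Lemma 2 gives $b=O(d)$ and
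$$D(G,t)=D(G,0)+bt+\tfrac12I_0t^2+O\{t^2(d+|t|)\}.$$
The minimizer in $t$ is $O(d)$ by Lemma 2(d). Therefore $D_*(G)=D(G,0)-b^2/(2I_0)+O(d^3)$.

The function $\log f(y-t)-\log f(y)+t\psi_0(y)$ has derivative bounded by $C|t|(d+|t|)(1+|y|)^L$. By (11), on the range (12),
$$\Lambda_i(t)=\Lambda_i(0)+\sqrt n\,t(Z_i-\sqrt n\,b)-\tfrac12nI_0t^2+O\{(a+\xi_i)^3/\sqrt n\}.$$
The change in the log prior is absorbed by this remainder. After enlarging $C$, the range (12) also contains the maximizer of the displayed quadratic. Thus
$$\begin{aligned}h_i(\hat u_i)={}&\sum_j\log f_0(e_{ij})+\log\varphi(u_i;\kappa,\tau^2)+\frac{Z_i^2}{2I_0}-nD_*(G)\\&+\sqrt n\,\mathbb G_i\Big\{\log\frac f{f_0}+\frac{b\psi_0}{I_0}\Big\}+O\{(a+\xi_i)^3/\sqrt n\}.\end{aligned}$$
By (11), the empirical process term averages over $i$ to $O(\eta a/\sqrt N)$.

*The curvature.* By Lemma 2(c), (9), (11) and (12),
$$\frac{H_i}n=\frac1{n\tau^2}+\frac1n\sum_j\omega(e_{ij}-\hat t_i)=\bar\omega(G)+O\{(a+\xi_i)/\sqrt n\}.$$
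Both $H_i/n$ and $\bar\omega(G)$ lie in $[c,C]$. Taking logarithms and averaging proves (10). ∎

### A least favourable pair

Mixtures with $R-1$ equal moments are known (Hardt and Price, 2015; Gandhi and Borns-Weil, 2016; Wu and Yang, 2020; Nguyen et al., 2026). We also need their intercepts to have different variances, so we give a construction.

**Lemma 4.** *There are probability measures $A,B$ on $\mathbb R^2$, with at most $K$ atoms each, such that*
$$F_A(t)-F_B(t)=O(t^R),\qquad s^2(A)>s^2(B).$$
*Both satisfy $\int\mu=\int(\mu^2+v)=0$. In the common-variance case, $v$ is constant on the support of each.*

*Proof.* The two centering conditions can be achieved at the end by a common translation. For a common variance, let $A$ be the law of $(\zeta,-1)$ and let $B$ be the point mass at the origin.

For free variances we use the following fact, which is uniqueness for linear differential equations with constant coefficients.

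(E) If the $b_k$ are distinct, $\deg P_k<m_k$, and $\sum_kP_k(x)e^{b_kx}$ vanishes at zero to order at least $\sum_km_k$, then every $P_k$ is zero.

*Two experts.* Let $X$ be the centred two-point variable with $X^2=\beta_0X+\alpha_0$, and let $A^0$ be the law of $(X,-\alpha_0)$. Define the two-point measure $B^0$ by
$$F_{B^0}(t)=e^{-t^2/2}\cosh(t+\gamma_0t^2/2).$$
The derivatives of $\log F$ at zero, of orders one to five, are
$$A^0:\quad0,\ 0,\ \alpha_0\beta_0,\ \alpha_0\beta_0^2-2\alpha_0^2,\ \alpha_0\beta_0(\beta_0^2-8\alpha_0);$$
$$B^0:\quad0,\ 0,\ 3\gamma_0,\ 3\gamma_0^2-2,\ -20\gamma_0 .$$
They agree if $\gamma_0=\alpha_0\beta_0/3$, $\beta_0^2=8\alpha_0-20/3$ and
$$12\alpha_0^3-37\alpha_0^2+30\alpha_0-9=0.$$
This cubic equals $-1$ at $2$ and $72$ at $3$, so it has a root $\alpha_0\in(2,3)$. Then $s^2(A^0)=\alpha_0>1=s^2(B^0)$, which settles $K=2$. By (7) with $K=2$, we have $F_{A^0}-F_{B^0}=c_6t^6+O(t^7)$ with $c_6\ne0$.

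*More experts.* Consider the map from two masses and two atoms to the first six Taylor coefficients of $F$. The atoms of $A^0$ have equal $v$ and distinct $\mu$, so (E) shows that its derivative at $A^0$ is invertible. For every small polynomial $P$ of degree at most five, there is thus a positive two-point measure $A^P$, analytic in $P$, with
$$F_{A^P}-F_{B^0}=P+O(t^6).$$

Now take any $P$ of degree at most five, polynomials $Q_k$ of degree at most two, and reals $m_k$, for $1\le k\le K-2$. These are $4K-2$ unknowns. Put $P_\epsilon(t)=\epsilon^6P(t/\epsilon)$, which tends to zero with $\epsilon$. Define positive measures $A,B$ by
$$F_A(t)=F_{A^{P_\epsilon}}(\epsilon t)+\sum_ke^{m_kt+kt^2+\epsilon^6Q_k(t)},\qquad F_B(t)=F_{B^0}(\epsilon t)+\sum_ke^{m_kt+kt^2}.$$
The Taylor coefficients of $\epsilon^{-6}(F_A-F_B)$ extend analytically to $\epsilon=0$. There they are the coefficients of
$$P(t)+c_6t^6+\sum_ke^{m_kt+kt^2}Q_k(t).\tag{13}$$

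We first make (13) of order $t^{4K-2}$, with $m_k=0$ and with $P,Q_k$ even. In the variable $x=t^2$, consider sums of a cubic and of linear polynomials times $e^{kx}$. They form a space of dimension $2K$, so some nonzero element vanishes to order $2K-1$. By (E), its cubic and all its linear polynomials have full degree. Scaling the leading coefficient of the cubic to $c_6$ gives a solution with $\deg Q_k=2$.

At this solution, the derivative of (13) in the unknowns is
$$\dot P+\sum_ke^{kt^2}(\dot Q_k+\dot m_ktQ_k).$$
Suppose that it is $O(t^{4K-2})$. Its even part, and its odd part divided by $t$, are then both $O(x^{2K-1})$. Each is a quadratic plus linear polynomials times $e^{kx}$, so (E) makes all these polynomials zero. Since $\deg Q_k=2$, it follows that $\dot P$, $\dot m_k$ and $\dot Q_k$ vanish.

The implicit function theorem now gives $F_A-F_B=O(t^{4K-2})$ for all small $\epsilon>0$. In particular $A$ and $B$ have the same mass and the same integral of $\mu$. Finally,
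$$\int\mu^2\,d(A-B)=\epsilon^2\{\alpha_0-1+o(1)\}>0.$$
Fix a small $\epsilon$ and normalize the mass. ∎

Let $\pi_K^*$ be the smallest weight in these two constructions. Let $A_\delta,B_\delta$ be the images of $A,B$ under $(\mu,v)\mapsto(\delta\mu,1+\delta^2v)$. They satisfy (C3) for small $\delta$, and their error densities have mean zero and variance one. Moreover,
$$\|A_\delta-B_\delta\|\le C\delta^R,\qquad\log\bar\omega(G)=s^2(G)+O(\delta^4)\quad\text{for }G\in\{A_\delta,B_\delta\}.\tag{14}$$

### Completion of the proof

*Part (b).* Give $A_\delta$ and $B_\delta$ the same $(\kappa,\tau)$. By conditioning on the $u_i$, Lemma 2(d) and (14), the laws of the data have divergence at most $CNn\delta^{2R}$. The laws of $\mu$ under $A$ and $B$ differ, so $W_1(A_\delta,B_\delta)\ge c\delta$. Le Cam's two-point method with $\delta=c(Nn)^{-1/(2R)}$ gives the lower bound.

For the upper bound, compute Fisher's $k$-statistics of orders $2,\dots,R$ within each subject. They are shift-invariant U-statistics, unbiased for the cumulants of $f_0$, with variances at most $C/n$. Average them over subjects, and choose a mixing measure satisfying (C3) whose error cumulants are nearest to the averages. It has $\mathbb Ed^2\le C/(Nn)$, and Lemma 2(a) applies. The last assertion of (b) follows by comparison with (a).

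*Upper bound in (a).* In (10), compare $\hat\Psi$ with $(G_0,\hat\kappa,\hat\tau)$. Lemma 2 and $\hat a\le C\xi$ give
$$c\hat a^2\le C(\hat a^2/n)^{1/R}+C\eta\hat a/\sqrt N+C\xi^3/\sqrt n .$$
Hence
$$n\hat d^2=\hat a^2\le C\{n^{-1/(R-1)}+\eta^2/N+\xi^3/\sqrt n\}.\tag{15}$$
Since $R\ge4$, we get $\mathbb E\hat d^2\le C\{n^{-R/(R-1)}+(Nn)^{-1}\}$. Lemma 2(a) and Jensen's inequality finish the bound.

*Part (c).* For the modified criterion, Lemma 3 holds with $I(f_G)$ in place of $\bar\omega(G)$. Only the curvature step changes, and it becomes immediate. Lemma 2(b) and (9) give $|I(f_G)-I(f_0)|\le Cd$. The term $n^{-1/(R-1)}$ in (15) is thus replaced by $n^{-1}$. Hence $\mathbb E\hat d^2\le C\{(Nn)^{-1}+n^{-3/2}\}$, and Lemma 2(a) applies.

*Lower bound in (a).* Take $G_0=A_\delta$, and consider any sequence with
$$n\to\infty,\qquad n\delta^{2R-2}\to\lambda\in(0,\infty),\qquad N\delta^2\to\infty.\tag{16}$$
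Then $n^{-1/2}=o(\delta^2)$, and (15) gives $\hat a=O_p(\delta)$ and $\hat d=O_p(\delta^R)$. The remainder in (10) is therefore $o_p(\delta^2)$, both at $\hat G$ and at any deterministic $G$ with $d=O(\delta^R)$.

By Jensen's inequality and $\mathrm{Var}(f_0)=1$,
$$\log\bar\omega(\hat G)\ge-\log\sum_k\hat\pi_k\hat\sigma_k^2\ge1-\sum_k\hat\pi_k\hat\sigma_k^2\ge s^2(\hat G)-\hat d .$$
Comparing $\hat\Psi$ with $(G,\hat\kappa,\hat\tau)$ now yields, for each such $G$,
$$2nD_*(\hat G)+s^2(\hat G)\le2nD_*(G)+\log\bar\omega(G)+o_p(\delta^2).\tag{17}$$

With $G=B_\delta$, Lemma 2(d) and (14) give
$$s^2(\hat G)/\delta^2\le s^2(B)+C\lambda+o_p(1).$$
Fix $\lambda$ so small that $s^2(B)+C\lambda<s^2(A)$. With probability tending to one, $s^2(G_0)-s^2(\hat G)\ge c\delta^2$. On this event all true and fitted intercepts lie in $[-C\delta,C\delta]$, because the weights are bounded below. The function $\mu^2$ is $2C\delta$-Lipschitz there, so $W_1(\hat G,G_0)\ge c\delta$.

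This holds along every sequence (16) with the chosen $\lambda$. Hence there are $n_0$ and $C_0$ such that the worst-case risk is at least $cn^{-1/(2R-2)}$ whenever $n\ge n_0$ and $N\ge C_0n^{1/(R-1)}$.

For each of the finitely many $R\le n<n_0$, apply Theorem 1(a) with a fixed small $\delta$. Under (4), $W_1(\hat G,G_0)\ge\delta\,\mathbb E|\zeta|-S(\hat\Psi)$. The risk is thus at least a positive constant for all large $N$.

In every remaining case $N\le Cn^{1/(R-1)}$, so $n^{-1/(2R-2)}\le C(Nn)^{-1/(2R)}$. The minimax lower bound, which holds for all $N$ and $n$, covers these cases and supplies the first term in (a). ∎

## Proof of Theorem 3

Here $R=2K$, the truth is $G_0=A_\delta$ for the common-variance pair, and (16) holds. Thus $\hat d=O_p(\delta^{2K})$. Taking $G=G_0$ in (17) gives $s(\hat G)=O_p(\delta)$.

**Lemma 5.** *If deterministic common-variance mixing measures $G$ satisfy (C3), $d=O(\delta^{2K})$ and $s(G)/\delta\to\rho<\infty$, then*
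$$\liminf\frac{2D_*(G)}{\delta^{4K}}\ge\frac{(1-\rho^{2K})^2}{\binom{2K}K}.$$
*For $G=A_{\rho\delta}$, the limit exists and equals the right side.*

*Proof.* The scaled intercepts $\mu_k/\delta$ are bounded. For $r\ge3$, the $r$th cumulant of $f_G$ is $\delta^r$ times that of $\mu/\delta$. For $3\le r<2K$ the cumulants of $f_0$ vanish, so those of $f_G$ are $O(\delta^{2K})$. Every limit law of $\mu/\delta$ thus has at most $K$ atoms and the first $2K-1$ moments of $\mathcal N(0,\rho^2)$. It must be the law of $\rho\zeta$.

Let $t=O(\delta^{2K})$; this includes the minimizer of $D(G,\cdot)$. Consider the cumulants of $f(\cdot-t)$ minus those of $f_0$, divided by $\delta^{2K}$. Along a subsequence they converge to limits $b_r$, for $1\le r\le2K$, and
$$b_{2K}=K!\,(1-\rho^{2K}).$$

At a fixed argument $x$, the higher cumulants contribute $O(\delta^{2K+1})$ to the log characteristic functions. The difference of the characteristic functions, divided by $\delta^{2K}$, therefore tends to $e^{-x^2/2}\sum_rb_r(ix)^r/r!$. The bound (7) justifies Fourier inversion in the limit, so
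$$\delta^{-2K}\{f(y-t)-f_0(y)\}\to\varphi(y;0,1)\sum_{r=1}^{2K}\frac{b_r}{r!}\mathrm{He}_r(y).$$

Write $f_t=f(\cdot-t)$ and $D(G,t)=\int\{f_0\log(f_0/f_t)-f_0+f_t\}$. The integrand lies between zero and $(f_0+f_t)\log^2(f_0/f_t)$. By Lemma 2 this is at most $C\delta^{4K}(1+|y|)^{2L}e^{-cy^2}$. Dominated convergence and orthogonality give
$$\frac{2D(G,t)}{\delta^{4K}}\to\sum_{r=1}^{2K}\frac{b_r^2}{r!}\ge\frac{b_{2K}^2}{(2K)!}.$$
For $G=A_{\rho\delta}$ and $t=0$, every $b_r$ with $r<2K$ vanishes. This gives the matching upper bound. ∎

Put $\lambda'=\lambda/\binom{2K}K$ and
$$\Phi(\rho)=\rho^2+\lambda'(1-\rho^{2K})^2,\qquad\rho\ge0.$$
By Lemma 5 and the tightness of $\hat d/\delta^{2K}$ and $s(\hat G)/\delta$, the left side of (17) is at least $\delta^2\{\Phi(s(\hat G)/\delta)-o_p(1)\}$. For $G=A_{\rho\delta}$, Lemma 5 and (14) show that the right side is $\delta^2\{\Phi(\rho)+o_p(1)\}$. Hence
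$$\Phi\{s(\hat G)/\delta\}\le\min\Phi+o_p(1).$$
It follows that $s(\hat G)/\delta$ converges in probability to the minimizer of $\Phi$ whenever that minimizer is unique.

To find it, note that
$$\Phi(\rho)-\Phi(0)=\rho^2\{1-\lambda'\rho^{2K-2}(2-\rho^{2K})\}.$$
The function $\rho^{2K-2}(2-\rho^{2K})$ attains its maximum $\binom{2K}K/\lambda_K$ at $\rho_K$. Zero is therefore the unique minimizer when $\lambda<\lambda_K$, and is not a minimizer when $\lambda>\lambda_K$.

Finally,
$$\Phi'(\rho)=2\rho\{1-2K\lambda'\rho^{2K-2}(1-\rho^{2K})\},$$
and $\rho^{2K-2}(1-\rho^{2K})$ is unimodal on $[0,1]$. The only positive local minimum is thus the larger root $\rho(\lambda)$. This root equals $\rho_K$ at $\lambda=\lambda_K$ and increases to one as $\lambda\to\infty$. ∎
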